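# A Sharp Information Barrier for Every Pair of Sparse Block Models: Contiguous or Exponentially Distinguishable

Claude

*Autonomous unpublished manuscript*

## Abstract

Motif counts of bounded order can conflate block models that the whole graph tells apart. At bounded mean degree the whole graph can fail too. We prove that this failure is all or nothing. For any two stochastic block models with positive rates, either the Kullback–Leibler divergence between the graph laws is linear in the number of vertices, or it becomes bounded once an arbitrarily small fraction of the vertices is deleted. Every pair therefore has a critical density. Below it the laws are mutually contiguous, so no statistic separates them. Above it, along a subsequence of graph sizes, a test has exponentially small error and withstands a linear number of adversarial edge changes. This dichotomy was known when one model is Erdős–Rényi. Here both models may carry recoverable communities, and we assume nothing about degrees, symmetry or assortativity.

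## 1 Introduction

A growing dense graph reveals the graphon behind it, so any remaining ambiguity is the fault of the summary one computes. Dharmawan and Chin (2026) make this concrete. They construct curves of block models along which all motif densities up to a given order are constant, and note that the law of the graph still separates the points. At bounded mean degree a single graph need not separate them. We determine how complete this second kind of ambiguity is.

"Indistinguishable" has a weak meaning and a strong one. The weak one is that the divergence is $o(n)$, or equivalently that the two graphs can be coupled to differ in $o(n)$ edges. This excludes only tests whose error decays exponentially. The strong one is contiguity, which excludes every consistent test, and every consistent estimator of a parameter on which the models differ. Between the two there is room for a divergence of order $\log n$ or $\sqrt n$.

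Our theorem (Section 3) says that the weak property at one density implies the strong property at every lower density, for every pair of block models.

Contiguity is usually proved through the second moment of the likelihood ratio. That works against an Erdős–Rényi null because the denominator is explicit. When the null has communities of its own, the denominator is a partition function. We instead compute the two posteriors on the same graph and bound their difference.

**Contributions.** (i) A gap theorem, bounded or linear, for the divergence between any two sparse block models. (ii) A contiguity threshold for every pair. (iii) Linear stability of the true posterior at almost every density. (iv) A rigidity theorem for linearized belief propagation, which excludes the collective errors that stability alone would allow.

## 2 Related Work

**Testing against Erdős–Rényi.** Following predictions of Decelle et al. (2011), contiguity was proved for two symmetric blocks by Mossel, Neeman and Sly (2015), in a second-moment region by Banks et al. (2016), and for disassortative models by Coja-Oghlan et al. (2018a). The closest result is that of Mossel, Sly and Sohn (2024). Against an Erdős–Rényi null, they prove contiguity below the weak-recovery threshold and exponential separation along a subsequence above it. We allow an arbitrary block model as the null, by a different method.

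**Two planted models.** Bollobás and Riordan (2011) asked when two kernels generate similar sparse graphs, and introduced equivalence up to $o(n)$ edges. Hirst (2019) coupled the two-block model to Erdős–Rényi within $O(\sqrt n)$ edges. Abbe, Li and Sly (2023) learn the part of a sparse graphon above the Kesten–Stigum threshold. Rush et al. (2023) study low-degree tests between planted models.

**Posteriors and cavities.** Revealing a few labels to decorrelate a posterior, and deriving a fixed-point equation from it, are established ideas (Coja-Oghlan et al., 2018b; Barbier and Panchenko, 2022; Dominguez and Mourrat, 2024). So are surveys on trees (Abbe et al., 2021) and endogeny (Aldous and Bandyopadhyay, 2005). We need them with superpolynomial error bounds and under a misspecified model, and we prove those versions. We use the Efron–Stein inequality and entropy tensorization (Boucheron et al., 2013), and the Mecke formula and Poisson chaos expansion (Last and Penrose, 2017).

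## 3 Model and Main Theorem

**Generative model.** A block model $\theta=(\pi,\kappa)$ is a positive probability vector $\pi$ on finitely many labels and a symmetric matrix $\kappa$ with positive entries. Each of $m$ vertices draws a label $\sigma_v\sim\pi$. The pair $uv$ is then joined independently with probability $\kappa_{\sigma_u\sigma_v}/n$, where $n$ is large enough for this to be below one. Only the graph is observed.

Fix two models $\theta,\theta'$, possibly with different numbers of labels. Let $D_{m,n}$ be the Kullback–Leibler divergence of the first graph law from the second.

**Theorem 3.1 (Gap).** *For every $\varepsilon\in(0,1)$ there are $c,C>0$ such that, for every large $n$,*
$$D_{n,n}\ge cn\qquad\text{or}\qquad D_{\lfloor(1-\varepsilon)n\rfloor,n}\le C.$$

At *density* $d$ we multiply both kernels by $d$ and take $m=n$. Write $D_n(d)$ for the divergence, and put
$$d_c=\sup\{d\ge0: D_n(d)=o(n)\}.$$
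Call a sequence of tests *robust* if, for some $c>0$, both error probabilities are at most $e^{-cn}$ even after an adversary changes $cn$ edges.

**Corollary 3.2 (Threshold).**

(a) *For $d<d_c$ the divergences in both directions are bounded. In particular the graph laws are mutually contiguous.*

(b) *For $d>d_c$ a robust test exists along a subsequence.*

(c) *If any test has errors tending to zero at density $d$, then at every larger density a robust test exists for all large $n$.*

**Corollary 3.3 (Weak equivalence is strong).** *Suppose the graphs can be coupled at density $d_0$ to differ, up to isomorphism, in $o(n)$ edges with high probability. Then at every $d<d_0$ they are mutually contiguous and can be coupled to differ in $O(\sqrt n)$ edges in expectation.*

**The smallest cases.** For $\kappa=1+\lambda aa'$ with uniform $a\in\{\pm1\}$, against the constant kernel, it is known that $d_c=\lambda^{-2}$.

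For the $K$-ray kernels $xx'(1+ss')$ of Dharmawan and Chin, take a shared finitely supported radial law and slopes in $(-1,1)$. All configurations then have the same local limit. Subcritical graphs with the same local limit can be coupled component by component, so $d_c>0$ for every pair. Below $d_c$, no statistic separates the two configurations.

## 4 What the Posterior Sees

The proof is by contradiction. In this section $n$ runs through a sequence with $D_{n,n}=o(n)$, and we pass to subsequences freely. We use the Poisson version of the model, in which a pair carries a Poisson number of edges with mean $\kappa_{\sigma_u\sigma_v}/n$.

**Channels.** For a vector on the labels put $|y|^2=\sum_a y_a^2/\pi_a$. For a family indexed by vertices put $\|y\|^2=\operatorname{avg}_v|y_v|^2$. Write $e_a$ for the unit vectors and $\circ$ for the entrywise product.

A *channel* is a law $\mu$ on probability vectors with mean $\pi$. Write $\preceq$ for the convex order and $I(\mu)=\int|y|^2d\mu$. If $\mu\preceq\mu'$, then $I(\mu')-I(\mu)$ is the mean squared increment of a martingale coupling.

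Draw a root label $a\sim\pi$, and then messages $y_1,\dots,y_k$ from a Poisson process of intensity $t(\kappa y)_a\,\mu(dy)$. The root posterior is
$$x_o\propto\pi\circ e^{-t\kappa\pi}\circ\kappa y_1\circ\cdots\circ\kappa y_k. \tag{1}$$
Let $T_t\mu$ be its law. This map is weakly continuous, and by data processing it is monotone in $t$ and $\mu$.

Labels $a,b$ lie in the same *class* of $\mu$ if $y_a/\pi_a=y_b/\pi_b$ for $\mu$-almost every $y$. A vector is *coarse* if $y/\pi$ is constant on classes, and *fine* if it sums to zero on each class. Let $\Pi$ be the orthogonal projection onto coarse vectors.

**The state.** Fix $t\in(0,1)$. The *base graph* $G$ has $m=\lfloor tn\rfloor$ vertices. Put $\omega_n=D_{n,n}+n^{3/4}$. A quantity tends to zero *overwhelmingly* if, for all $\zeta,K>0$, it exceeds $\zeta$ with probability at most $e^{-K\omega_n}$ for large $n$.

A *probe* names a uniformly random vertex and reports its label with probability $1/2$, and a uniform label otherwise. Extra data are *light* if their likelihood depends on the base labels only through the label histogram and the labels on an observed set $W$, with $|W|/n\to0$ overwhelmingly. Examples are $o(n)$ labels, $o(n)$ probes, and $o(n)$ further vertices with their edges.

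**Proposition 4.1 (State).** *Along a subsequence there are a channel $\mu_t=T_t\mu_t$, a family $\xi=\xi(\sigma,G)$ and a sequence $R^*=o(n)$ with the following properties.*

1. *The empirical law of $\xi$ tends to $\mu_t$ overwhelmingly.*
2. *Given $G$ and light data that include the labels of a uniformly random set of at least $R^*$ base vertices, the posterior marginals $x$ satisfy $\|x-\xi\|\to0$ overwhelmingly.*
3. *Along a common subsequence, $\mu_t\preceq\mu_{t'}$ for $t<t'$.*

**Stability.** Draw $z_1,\dots,z_L$ independently from $\mu$ and put
$$M=\kappa\operatorname{diag}(z_1)\kappa\cdots\operatorname{diag}(z_L)\kappa,\qquad A_L(t,\mu)=t^L\,\mathbb E\frac{\|\wedge^2M\|^2}{|M|_1^3}.$$
Here $\wedge^2M$ is the matrix of $2\times2$ minors, the norm is Frobenius, and $|M|_1$ is the sum of the entries. This number measures the total squared influence of generation $L+1$ on the root.

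**Proposition 4.2 (Stability).** *Pass to a subsequence on which $\mu_t$ exists for all rational $t$. For almost every $t\in(0,1)$, along a further subsequence, $A_L(t,\mu_t)\to0$ as $L\to\infty$.*

Fix $t\in(1-\varepsilon,1)$ for which this holds in both models.

**Matching.** The *surveyed graph* has a Poisson$(m+R)$ number of vertices, each showing its class independently with probability $R/(m+R)$.

**Proposition 4.3 (Matching).** *After splitting labels into twins, $\theta$ and $\theta'$ have the same labels, the same prior and the same channel $\mu$, and $\kappa\Pi=\kappa'\Pi$.*

*Moreover there is $R=o(n)$ with the following property. Draw the surveyed graph and at most $2n^{2/3}$ probes from $\theta$, and let $x,x'$ be the posterior marginals computed under the two models. For each $\zeta>0$, with probability $1-n^{-\omega(1)}$, we have $\|x-x'\|\le\zeta$ and the empirical law of $x$ is within $\zeta$ of $\mu$.*

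**Rigidity.** Let $\nu$ be a law of pairs $(x,\delta)$, where $\delta$ has zero sum and finite second moment. Given the root label $a$, draw children $(x_i,\delta_i)$ with intensity $t(\kappa x)_a\,d\nu$, and compute $x_o$ by (1). Put
$$\Lambda=\sum_i\frac{\kappa\delta_i}{\kappa x_i}-t\kappa\!\int\!\delta\,d\nu,\qquad V=x_o\cdot\Lambda,\qquad \delta_o=x_o\circ(\Lambda-V). \tag{2}$$
This is the derivative of (1), including its non-edge factor. Let $\mathbf T\nu$ be the law of $(x_o,\delta_o)$.

**Proposition 4.4 (Rigidity).** *Suppose $\nu=\mathbf T\nu$ has first marginal $\mu=T_t\mu$, and $A_L(t,\mu)\to0$. Then $\int g(x)\,\delta\,d\nu=0$ for every continuous $g$.*

**Why the divergence is bounded.** Matching makes the difference of the two posteriors small, so that it obeys (2). Rigidity makes the contributions of different branches of the tree uncorrelated. Stability then makes their sum contract. Only the vertices near short cycles remain, and they form a fraction $O(1/n)$.

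## 5 Scope and Discussion

The critical density must be excluded. In the two-block example, cycles give a consistent test at $d_c$ itself (see Mossel, Sly and Sohn, 2024). Positivity is also needed, since one triangle rules out a bipartite model at any density.

**Limitations.** We do not give a formula for $d_c$. The constants come from compactness, and the number of labels is fixed. Corollary 3.2(b) holds along a subsequence, as in the Erdős–Rényi result it extends. The tests are not claimed to be efficient.

## A Proofs

Write $P,P'$ for the laws under $\theta,\theta'$, and $\langle\cdot\rangle$ for a posterior mean.

### A.1 Concentration and the corollaries

Let $\ell$ be the Poisson log-likelihood ratio. The rates are bounded above and below, so an edge or a probe changes $\ell$ by $O(1)$. Adding a vertex $v$, or altering the class shown there, changes it by $O(1+\deg v)$.

On simple graphs the Bernoulli and Poisson log-likelihoods differ by $O(1+|E|/n)$. The two versions can be coupled to differ in $O(1)$ edges in expectation. Their divergences therefore differ by $O(1)$, and it suffices to prove Theorem 3.1 for the Poisson version.

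**Lemma A.1.** *In either version, suppose $f(\sigma,G)$ changes by at most $1$ when one label or one edge is changed. Then $\log\mathbb Ee^{\lambda(f-\mathbb Ef)}\le C\lambda^2n$ for $|\lambda|\le1$. Hence, if an event has probability bounded below and $\sqrt n\ll u\le n$, then $(\sigma,G)$ is within $u$ changes of it with probability at least $1-e^{-cu^2/n}$.*

*Proof.* Given $\sigma$, expose the independent edge variables, whose means sum to $O(n)$. A variable of mean $p$ contributes at most $C\lambda^2p$. The function $\mathbb E[f\mid\sigma]$ has bounded differences, which gives the first claim. For the second, take $f$ to be the distance to the event. ∎

*Proof of the corollaries.* By the Donsker–Varadhan inequality, $|\mathbb Ef-\mathbb E'f|\le C\sqrt{nD_n(d)}$ for every $1$-Lipschitz function of the graph. Taking $f$ proportional to $\ell$ shows that $d_c$ is symmetric in the two models. Kantorovich duality gives a coupling with $C\sqrt{nD_n(d)}$ expected edge changes. Conversely, $\ell$ is Lipschitz, concentrated and invariant under isomorphism, so a coupling with $o(n)$ changes forces $D_n(d)=o(n)$. If $D_n(d)\ge cn$, the test $\ell>cn/2$ is robust.

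Now let $d<(1-\varepsilon)d'$. Deleting an $\varepsilon$ fraction of the vertices at density $d'$ and then thinning the edges produces the graph at density $d$. Neither operation increases the divergence. Theorem 3.1 at density $d'$ gives Corollary 3.2(a) and (c), and the rest follows from the previous paragraph. ∎

### A.2 The state of the posterior

Let $\mathcal C_\alpha(G)$ be the convex hull of all families of posterior marginals obtained by conditioning on $G$, on any value of the histogram, and on any values of at most $\alpha n$ labels. It has three properties.

- The posterior given light data lies in $\mathcal C_{|W|/n}(G)$.
- If $G,\tilde G$ differ in at most $\alpha'n$ edges, then $\mathcal C_\alpha(\tilde G)\subseteq\mathcal C_{\alpha+2\alpha'}(G)$. Indeed, condition also on the endpoints of those edges.
- It has a $\zeta$-net of log-size at most $C\zeta^{-2}(n\alpha\log(1/\alpha)+\log n)$. By Maurey's sampling argument, averages of $C\zeta^{-2}$ generating points suffice.

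Define
$$\operatorname{sc}(y)=\|e_\sigma\|^2-\|y-e_\sigma\|^2,\qquad \Phi_\alpha=\max_{y\in\mathcal C_\alpha(G)}\operatorname{sc}(y).$$
Pass to a subsequence on which the median of $\Phi_\alpha$ converges for each rational $\alpha$. Let $\varphi$ be the limit of these limits as $\alpha\downarrow0$. By the second property and Lemma A.1, each $\zeta>0$ has an $\alpha>0$ with
$$P(\Phi_\alpha>\varphi+\zeta)\le e^{-cn}. \tag{3}$$
Choose $\alpha_n\to0$ so slowly that $\alpha_n^2n\gg\omega_n$ and the median of $\Phi_{\alpha_n/3}$ tends to $\varphi$. The same reasoning gives $\Phi_{\alpha_n}\to\varphi$ overwhelmingly.

Let $\xi$ be the maximizer for $\alpha_n$. For $y\in\mathcal C_\alpha$ with $\alpha\ge\alpha_n$, scoring the midpoint gives
$$\tfrac14\|y-\xi\|^2\le\Phi_\alpha-\tfrac12(\operatorname{sc}(y)+\Phi_{\alpha_n}). \tag{4}$$

*Proof of Proposition 4.1, apart from the fixed-point equation.* Along a subsequence, the empirical law of $\xi$ converges in distribution. Let $\mu_t$ be a point in the support of the limit. The event that this empirical law is within $\zeta$ of $\mu_t$ and $\Phi_{\alpha_n}\ge\varphi-\zeta$ has probability bounded below. Overwhelmingly, $(\sigma,G)$ is within $\alpha_nn$ changes of a member of that event. That member's maximizer lies in $\mathcal C_{3\alpha_n}(G)$, and by (3) and (4) it is within $C\sqrt\zeta$ of $\xi$. This proves item 1.

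Take $R^*\gg n\alpha_n\log(1/\alpha_n)$, and suppose $R\ge R^*$ random labels are shown. Let $\widehat{\operatorname{sc}}$ be the score computed on these vertices only. Let $\mathcal N(G)$ be any set of $e^{o(R)}$ families. By Hoeffding's inequality, $|\widehat{\operatorname{sc}}-\operatorname{sc}|\le\zeta$ on all of $\mathcal N(G)$, except with probability $e^{-cR}$.

Apply Markov's inequality to the posterior probabilities of this exceptional event and of the event in (3). We have $\langle\operatorname{sc}(y)\rangle=\|x\|^2-\|x-y\|^2$, and $\|x\|^2\le\langle\Phi_\alpha\rangle$ whenever $|W|\le\alpha n$. On that event we obtain
$$\|x-y\|^2\le\varphi-\widehat{\operatorname{sc}}(y)+C\zeta\qquad\text{for all }y\in\mathcal N(G), \tag{5}$$
outside an *observable* event of probability $e^{-cR}$.

Take $\mathcal N(G)$ to be a net of $\mathcal C_{\alpha_n}(G)$ and $y$ near $\xi$. This proves item 2. It also shows that $\mu_t$ has mean $\pi$ and that $I(\mu_t)=\varphi$. Item 3 holds because a larger graph with the same shown labels is more informative. ∎

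**Decorrelation.** Let $x^{w,a}$ be the posterior after further probes at $w=(w_1,\dots,w_k)$ with outcomes $a$. Each $(w,a)$ has conditional probability at least $(c/n)^k$. So any statement that holds with superpolynomial probability holds for all of them, and
$$\max_{w,a}\|x^{w,a}-x\|\to0. \tag{6}$$
Let $p_w$ be the joint posterior of the labels at $w$. Let $K$ be the noise matrix of a probe, which is invertible and has positive entries. With $x^{(j)}$ the posterior after the first $j$ of these probes,
$$(K^{\otimes k}p_w)(a)=\prod_j\big(Kx^{(j-1)}_{w_j}\big)(a_j). \tag{7}$$
Together, (6) and (7) give
$$\max_{w_1}\ \operatorname*{avg}_{w_2,\dots,w_k}|p_w-x_{w_1}\otimes\cdots\otimes x_{w_k}|\to0. \tag{8}$$

### A.3 The cavity formula

Take $N\sim\mathrm{Poisson}(m+R)$ vertices. Each shows its label, or its class, with probability $R/(m+R)$, and there is an independent number $r$ of probes. We discard the events $|N-m-R|>n^{2/3}$ and $r>n^{2/3}$, which will always have probability $n^{-\omega(1)}$.

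Fix $L$. The *interior* of a vertex $o$ consists of the vertices at distance less than $L$. Call $o$ *regular* if the edges meeting its interior form a tree and no probe falls in the interior. The expected fraction of irregular vertices is $O((1+\mathbb Er)/n)$.

The *shape* $\tau$ of a regular vertex is this tree, with children in random order and with the marks shown in its interior. Say it has $j$ interior vertices and $k$ leaves at depth $L$, and put $|\tau|=j+k$.

Define a vector $Z_\tau(y_1,\dots,y_k;f)$ recursively. Leaf $i$ sends $y_i$. An interior vertex sends $\pi\circ e^{-\kappa f}\circ\prod\kappa(\text{child's message})$, restricted to its mark if it has one. The value is what the root sends.

Delete the interior and let $w$ list the leaves. By Bayes' rule, up to factors $e^{O(j^2/n)}$, the posterior of $\sigma_o$ is proportional to
$$Z^w_\tau=\Big\langle Z_\tau\Big(e_{\sigma_{w_1}},\dots,e_{\sigma_{w_k}};\tfrac1n\textstyle\sum_ve_{\sigma_v}\Big)\Big\rangle,$$
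where the posterior is that of the remaining system. For bounded $F$ the Mecke formula gives
$$\mathbb E\operatorname*{avg}_oF\,1_{\text{regular}}=\sum_\tau\mathbb E\operatorname*{avg}_w\,c_\tau|Z_\tau^w|_1\,F+O(1/n). \tag{9}$$
On the right, the remaining system has the law of the original one. If $k_u$ is the number of children of $u$, then $c_\tau\le C^{|\tau|}/\prod k_u!$. Also $c_\tau$ tends to $t^{|\tau|-1}/\prod k_u!$ for unmarked shapes and to $0$ for marked ones.

At fixed depth, $\sum_\tau C^{|\tau|}/\prod k_u!<\infty$ for every $C$. Since $C^{-|\tau|}\le|Z^w_\tau|_1\le C^{|\tau|}$, limits may be taken shape by shape.

Expanding the exponentials gives
$$Z^w_\tau=\sum_{i\ge0}\ \operatorname*{avg}_{u_1,\dots,u_i}\mathcal L_{\tau,i}\,p_{(w,u)},\qquad\|\mathcal L_{\tau,i}\|\le C^{|\tau|}\frac{(Cj)^i}{i!}, \tag{10}$$
with linear maps $\mathcal L_{\tau,i}$. By (8),
$$Z_\tau^w=Z_\tau(x_{w_1},\dots,x_{w_k};t\pi)+o(1) \tag{11}$$
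on average over $w$, even when any one leaf is held fixed.

The root posterior therefore has limiting law $T_t^L\mu_t$. Taking $L=1$ gives $\mu_t=T_t\mu_t$ and completes Proposition 4.1.

We need two further consequences. Put $T_{t,\gamma}=(1-\gamma)T_t+\gamma\mu^\infty$, where $\mu^\infty$ is the law of $e_\sigma$. Revealing each interior label with probability $\gamma$ gives the root the limiting law $T_{t,\gamma}^L\mu_t$. This is less informative than revealing every label with probability $\gamma$, for which the posterior lies in $\mathcal C_{2\gamma}$ with high probability. So (3) gives
$$\sup_LI(T^L_{t,\gamma}\mu_t)\to I(\mu_t)\qquad(\gamma\downarrow0). \tag{12}$$

**Lemma A.2.** *Let $\mu=T_t\mu$. Two labels share a class if and only if their intensities $t(\kappa y)_a\mu(dy)$ agree. The support of $\mu$ spans the coarse vectors. The matrix $\kappa$ maps coarse vectors to functions constant on classes, and fine vectors to functions with $\pi$-mean zero on each class.*

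*Proof.* The ratio $x_o(a)/\pi_a$ is the density of the $a$-th Poisson law with respect to the mixture, which gives the first claim. Poisson laws with distinct intensities $\lambda$ are linearly independent, because their generating functionals $\exp\int g\,d\lambda$ are. This gives the second claim, and with it the action on coarse vectors. The action on fine vectors follows from the symmetry of $\kappa$. ∎

### A.4 Stability

Consider the tree recursion with a stationary channel $\mu$. Along a path from the root to a vertex $w$ at depth $L+1$, let $z_0,\dots,z_L$ be the posteriors formed from the data off the path. Let $y$ be the message of $w$. The root posterior is
$$\rho(y)=\frac{z_0\circ My}{z_0\cdot My}.$$
The Mecke formula gives
$$\mathbb E\sum_{|w|=L+1}F=t^{L+1}\,\mathbb E[(z_0\cdot My)F], \tag{13}$$
where on the right $z_0,\dots,z_L,y$ are independent with law $\mu$.

All entries of $M$ are comparable to $|M|_1$, uniformly in $L$. Hence
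$$c(\min z_0)^2\,\frac{\|My\wedge My'\|}{|M|_1^2}\le|\rho(y)-\rho(y')|\le C\,\frac{\|My\wedge My'\|}{|M|_1^2}. \tag{14}$$
In particular the derivative $J_w$ of $\rho$ has norm at most $C\|\wedge^2M\|/|M|_1^2$.

If the $z_i$ are coarse and $f$ is fine, then $M\pi$ and $Mf$ are orthogonal in $L^2(\pi)$ by Lemma A.2. It follows that
$$c|M|_1\|M(1-\Pi)\|\le\|\wedge^2M\|\le\|\wedge^2(M\Pi)\|+C|M|_1\|M(1-\Pi)\|. \tag{15}$$

**Lemma A.3.** *For every $t$ at which $\mu_t$ is defined, $\sup_LA_L(t,\mu_t)<\infty$.*

*Proof.* The channels $T^L_{t,\gamma}\mu_t$ increase to a fixed point $\mu^\gamma$ of $T_{t,\gamma}$, which is increasing in $\gamma$. By (12), $\mu^\gamma\to\mu_t$ as $\gamma\downarrow0$.

Take $\gamma$ at which $I(\mu^\gamma)$ is differentiable. On a tree of any finite depth, reveal each label with additional probability $u$. The result is dominated by $\mu^{\gamma+u}$, so the mean squared change at the root is $O(u)$, uniformly in the depth. Keep only outcomes with exactly one additional reveal, and let $u\to0$. By Fatou's lemma, (13) and (14), $\sum_LA_L(t,\mu^\gamma)<\infty$.

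To make this uniform in $\gamma$, write the product of length $2L+1$ as $M\operatorname{diag}(z)M'$. Since $M^\top$ has the law of $M$, both halves yield the same positive semidefinite matrix
$$S=t^L\,\mathbb E\big[(\wedge^2M)^\top(\wedge^2M)/|M|_1^3\big].$$
With $Y=\wedge^2\operatorname{diag}(z)$,
$$A_{2L+1}\ge t\,\mathbb E\operatorname{tr}(YSYS)\ge c\,\mathbb E(\min z)^4\,(\operatorname{tr}S)^2\ge c'A_L^2.$$
Here $c'>0$ is uniform for small $\gamma$, because $\mu_t$ lives on positive vectors. A bounded sequence obeying this inequality never exceeds $1/c'$. Let $\gamma\downarrow0$ with $L$ fixed. ∎

*Proof of Proposition 4.2.* The classes refine as $t$ increases, so they change finitely often. Choose $t$ away from these changes, at which the monotone extension of $I(\mu_t)$ from the rationals is differentiable. Define $\mu_t$ along a further subsequence. By monotonicity, $I(\mu_{t'})-I(\mu_t)=O(t'-t)$ for rational $t'\downarrow t$.

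*Coarse directions.* Give every interior vertex of a finite-depth tree extra children, with messages from $\mu_t$, at rate $t'-t$. The result is dominated by $\mu_{t'}$. Keep outcomes with exactly one extra child and let $t'\downarrow t$. This gives
$$\sum_Lt^L\,\mathbb E\big[|M|_1\,|\rho(y)-\rho_\varnothing|^2\big]<\infty,$$
where $\rho_\varnothing$ is the root posterior without the extra child.

By the triangle inequality we may replace $\rho_\varnothing$ by $\rho(y')$ for an independent $y'$. By Lemma A.2, the vectors $y\wedge y'$ span the exterior square of the coarse space. So (14) yields
$$t^L\,\mathbb E\big[\|\wedge^2(M\Pi)\|^2/|M|_1^3\big]\to0.$$

*Fine directions.* The function $\|M(1-\Pi)\|^2/|M|_1$ is convex in each $z_i$. Take a rational $t'>t$ with the same classes. By the convex order, (15) and Lemma A.3,
$$t^L\,\mathbb E_{\mu_t}\frac{\|M(1-\Pi)\|^2}{|M|_1}\le C\,(t/t')^LA_L(t',\mu_{t'})\to0.$$
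The upper bound in (15) combines the two estimates. ∎

### A.5 Matching the two posteriors

*Proof of Proposition 4.3.* Choose $R_0$ at least as large as $R^*$ for both models, and $R_0\ll R=o(n)$. Attach $R$ new vertices to the base. Let $Y_j$ be the edges from the $j$-th new vertex to the base, and $S_j$ its class. Let $U$ be the labels of $R_0$ random base vertices, and $x$ the posterior given $(G,U)$.

Let $Q_x$ be the following law of a class and a set of edges: draw $a\sim\pi$, report its class, and draw Poisson edges with rates $(\kappa x_v)_a/n$. By Proposition 4.1 and (11), the law of $(S_j,Y_j)$ given $G,U$ and the earlier pairs is within $o(1)$ of $Q_x$ in total variation. This holds overwhelmingly and uniformly in $j$. It also holds with all the $S_j$ omitted. Define $U',x',Q'_{x'}$ likewise for $\theta'$.

*Step 1 (the classes correspond).* Draw $(G,U,Y,S)$ from $P$, and then $U'$ from $P'(\cdot\mid G,Y)$. The law of $(G,Y,U')$ has divergence at most $\omega_n$ from $P'$. Overwhelming statements under $P'$ therefore still hold in probability.

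The law of $Y$ given $(G,U,U')$ has mean divergence $O(R_0+\omega_n)=o(R)$ from both $P(\cdot\mid G,U)$ and $P'(\cdot\mid G,U')$. By the chain rule and Pinsker's inequality, the edge marginals of $Q_x$ and $Q'_{x'}$ are within $o(1)$ of each other in probability.

Take any weak limit point of the empirical law of $(x_v,x'_v)$, and record each edge by this pair at its base endpoint. The two edge marginals become equal finite mixtures of Poisson processes. Within each mixture, distinct classes have distinct intensities. By linear independence, some bijection of the classes matches the weights and the intensities. It also matches the laws of the class posteriors, which are $\mu_t$ and $\mu'_t$ read on classes.

By compactness, with probability tending to one, some such bijection makes $Q_x$ and $Q'_{x'}$ agree within $o(1)$. Fix one that does so with probability bounded below along a subsequence, and use it to identify the classes.

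*Step 2 (the survey adds little evidence).* On that event, sequential coupling makes $P(Y,S\mid G,U)$ and $P'(Y,S\mid G,U')$ differ in $o(R)$ pairs with high probability. The function
$$\lambda=\log\frac{P(Y,S\mid G)}{P'(Y,S\mid G)}$$
then differs by $o(R)$ between the two samples, since degrees have Poisson tails.

Under the second law, $\mathbb Ee^\lambda\le1/P'(U'\mid G)$. The logarithm of this bound is at most a constant times $\sum(1+\deg v)$ over the $R_0$ shown vertices, which is $o(R)$ in probability. Also $\log(P(G)/P'(G))\le o(R)$ in probability. The edges among the new vertices contribute $O(R^2/n)$.

So the graph with $R$ classes shown has $\ell\le o(R)$ with probability bounded below. Apply Lemma A.1 with $u=n^{2/3}$, and use that all degrees are at most $\log^2n$ with probability $1-n^{-\omega(1)}$. Since $R\gg n^{3/4}$,
$$\ell\le o(R)\quad\text{with probability }1-n^{-\omega(1)}. \tag{16}$$

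Now take as labels the pairs $(a,a')$ lying in corresponding classes, with coordinates independent given the class. Let each kernel read its own coordinate. This only splits labels into twins. The graph laws, the scores and the conclusion of Proposition 4.2 are unchanged. The priors and channels now agree, and so $\varphi=\varphi'$. Poissonizing the vertex counts and adding $O(n^{2/3})$ probes preserves (16).

*Step 3 (the posteriors agree).* The score of a coarse family depends only on classes. So (5) holds for a survey of classes when $\mathcal N(G)$ consists of coarse families. Use the image under $\Pi$ of the net for $\theta$, and apply (5) in both models.

By (16), the observable exceptional event for $\theta'$ has $P$-probability at most $e^{o(R)-cR}+n^{-\omega(1)}$. Under $P$, the net point nearest $\Pi\xi$ has $\widehat{\operatorname{sc}}\ge\varphi-C\zeta$. Hence $x$ and $x'$ are both close to $\xi$. The arguments for (6), (8) and (11) now apply to both posteriors under $P$.

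*Step 4 (the coarse rates agree).* By Step 3 and (11), formula (1) gives the same output for $\kappa$ and $\kappa'$ on messages from $\mu$. The cases of zero and one child give $\kappa y=c(y)\kappa'y$ for a scalar $c(y)$. By the symmetry of both kernels, $c(y)$ is constant. The mean degrees agree, since otherwise the edge count would make $D_{n,n}$ linear. So $c=1$, and Lemma A.2 gives $\kappa\Pi=\kappa'\Pi$. ∎

### A.6 Rigidity

Let $\mathcal T$ be the labelled Galton–Watson tree with root law $\pi$, in which label $a$ has Poisson$(t\kappa_{ab}\pi_b)$ children of label $b$. For a function $V(\mathcal T)$, let $\nabla V(\mathcal T,\mathcal T')$ be its change when $\mathcal T'$ is attached below the root. Put
$$\|\nabla V\|^2=t\,\mathbb E\big[\kappa_{\sigma_o\sigma_{o'}}(\nabla V)^2\big],$$
with $\mathcal T,\mathcal T'$ independent.

**Lemma A.4.** *Suppose $V$ and $\nabla V$ are square integrable and $\nabla V$ is symmetric in its two arguments. Then $\mathbb EV^2\ge\frac12\|\nabla V\|^2$, with equality only for $V=0$.*

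*Proof.* Given the root label, the subtrees form a Poisson process. Write $\mathrm I_k$ for its multiple Wiener–Itô integrals.

Let $H_1$ consist of the functions of the root label. Let $H_s$ be the closed span of the functions $1\{\sigma_o=a\}\,\mathrm I_k(f_1\otimes\cdots\otimes f_k)$ with $f_i\in H_{s_i}$ and $\sum s_i=s-1$. By induction these spaces are mutually orthogonal and invariant under multiplication by functions of the root label. By the chaos expansion and induction on depth, they span $L^2$.

Write $V=\sum_sV_s$. The operator $\nabla$ removes one factor $f_i$ and evaluates it at $\mathcal T'$. So $\nabla V_s$ has orthogonal components $B_{s-j,j}\in H_{s-j}\otimes H_j$. The Wiener–Itô isometry, together with $\sum s_i=s-1$, gives
$$\sum_jj\,\|B_{s-j,j}\|^2=(s-1)\,\mathbb EV_s^2.$$
Symmetry gives $\|B_{i,j}\|=\|B_{j,i}\|$, so the left side equals $\frac s2\|\nabla V_s\|^2$. Therefore
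$$\mathbb EV^2-\tfrac12\|\nabla V\|^2=\sum_s\frac{\mathbb EV_s^2}{s}.\qquad∎$$

*Proof of Proposition 4.4.* By Lemma A.2, recursion (2) preserves coarse and fine perturbations separately. We may therefore treat them one at a time. Realize the fixed point as a stationary process $(x_u,\delta_u)$ on $\mathcal T$.

*Fine $\delta$.* Here $V=0$. Given $\sigma_o=a$, the quantity $\Lambda_a$ is a compensated Poisson sum. Thus $\int\delta_a\,d\nu=\pi_a\mathbb E[\Lambda_a\mid\sigma_o=a]=0$, and $\delta_o=\sum_{|w|=L+1}J_w\delta_w$. By (13), for Lipschitz $g$,
$$\int g(x)\delta\,d\nu=t^{L+1}\,\mathbb E\big[\big(g(\rho(x))-g(\rho(\pi))\big)\,z_0\circ M\delta\big].$$
The subtracted term has mean zero because $\int\delta\,d\nu=0$. By (14) and (15) the right side is $O(A_L)$, so the left side vanishes.

*Coarse $\delta$.* Given $\mathcal T$, the pairs at depth $L+1$ are independent. The Efron–Stein inequality, (13) and (14) give $\mathbb E\operatorname{Var}(x_o\mid\mathcal T)\le CA_L$. So every $x_u$ is a function of its labelled subtree. Then
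$$\delta_o-\mathbb E[\delta_o\mid\mathcal T]=\sum_wJ_w\big(\delta_w-\mathbb E[\delta_w\mid\mathcal T]\big)$$
is a sum of conditionally independent centred terms, with mean square at most $CA_L\int|\delta|^2d\nu$. Hence $\delta_o$, and $V$ from (2), are functions of $\mathcal T$.

Attaching a child $(x',\delta')$ to a root with pair $(x,\delta)$ changes $V$ by
$$\nabla V=\frac{\delta\cdot\kappa x'+x\cdot\kappa\delta'}{x\cdot\kappa x'},$$
which is symmetric. Also $V$ is the conditional mean of the compensated sum $\Lambda_{\sigma_o}$ given the children's pairs. The Mecke formula and symmetry give
$$\mathbb EV^2=\mathbb E[V\Lambda_{\sigma_o}]=t\iint\nabla V\,(x\cdot\kappa\delta')\,d\nu\,d\nu=\tfrac12\|\nabla V\|^2.$$
By Lemma A.4, $V=0$.

For every bounded function $g$ of a pair we now have
$$0=\mathbb E\Big[V\prod_i(1+g(x_i,\delta_i))\Big]=\sum_a\pi_a\Big(t\!\int\! g\,(\kappa\delta)_a\,d\nu\Big)\exp\Big(t\!\int\! g\,(\kappa x)_a\,d\nu\Big).$$
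Both integrals depend only on the class of $a$, and distinct classes give distinct exponents. Exponentials of distinct linear functionals are linearly independent over polynomials. So $\kappa\delta=0$ almost surely, and (2) gives $\delta=0$. ∎

### A.7 Proof of Theorem 3.1

Suppose the theorem fails. Then along a sequence $D_{n,n}=o(n)$ and $D:=D_{\lfloor(1-\varepsilon)n\rfloor,n}\to\infty$.

Put $\eta=D^{-1/3}$. Draw the surveyed graph of Proposition 4.3 from $\theta$, with $r$ probes, where $P(r=j)=\eta(1-\eta)^j$. Let $p_w,p'_w$ be the two joint posteriors, and set
$$\bar x=\Pi x,\qquad p_w^\circ=\Pi^{\otimes k}p_w,\qquad\delta=x-\bar x,\qquad\delta'=x'-\bar x,$$
$$s^2=\|\delta\|^2+\|\delta'\|^2,\qquad\Delta=\mathbb Es^2.$$
A superscript $\iota$ denotes either model. Outside an event of probability $n^{-\omega(1)}$, we have $s=o(1)$, and (6) and (11) hold for both posteriors. We bound $\Delta$ from below and then show that it contracts.

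**Step 1 (a crude bound).** Because $r$ is geometric, after $j$ further probes
$$\mathbb E(s^{(j)})^2\le(1-\eta)^{-j}\Delta. \tag{17}$$
Telescoping (7) expresses $p'_w-p_w$ through the differences $x'^{(j-1)}_{w_j}-x^{(j-1)}_{w_j}$. Similarly,
$$\big(K^{\otimes(k-1)}\otimes(1-\Pi)\big)p_w=\big(K^{\otimes(k-1)}p_{w_1,\dots,w_{k-1}}\big)\,\delta^{(k-1)}_{w_k}, \tag{18}$$
outcome by outcome. Telescoping $1-\Pi^{\otimes k}$ over the coordinates then controls $p_w-p^\circ_w$. Every outcome has probability at least $c^k$, so
$$\mathbb E\operatorname*{avg}_w|p^\iota_w-p_w^\circ|^2\le C^k\Delta. \tag{19}$$

Let $Z^{\circ,w}_\tau$ be (10) with $p^\circ$ in place of $p$. It is positive on the labels allowed at the root, and it is coarse. Since $\kappa\Pi=\kappa'\Pi$, it is the same for both kernels. By (19),
$$\mathbb E\operatorname*{avg}_w|Z_\tau^{\iota,w}-Z_\tau^{\circ,w}|^2\le C^{|\tau|}\Delta. \tag{20}$$

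**Step 2 (a lower bound).** Let $\tilde D_N$ be the divergence for the surveyed graph on $N$ vertices without probes. We claim the Han-type inequality
$$\tilde D_N\le N(\tilde D_N-\tilde D_{N-1}).$$
Under $P'$, generate the data from independent blocks. Block $v$ holds the label of $v$, its survey flag, and uniform variables for the pairs $uv$ with $u<v$. Tensorize the entropy of $dP/dP'$ over these blocks. The data without $v$ are determined by the other blocks, so by Jensen's inequality each term is at most $\tilde D_N-\tilde D_{N-1}$. This proves the claim.

The increment is at most the $\chi^2$ divergence between the two predictive laws of a new vertex. By (20) with $L=1$, and since $P(r=0)=\eta$, its mean is at most $C\Delta/\eta+n^{-\omega(1)}$. As $t>1-\varepsilon$, we obtain $D\le Cn\Delta/\eta+o(1)$. Hence
$$\Delta\gg\frac1{\eta n}.$$
Irregular vertices and all discarded events therefore contribute $o(\Delta)$.

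**Step 3 (linearization).** Write $\approx$ for equality up to mean square error $o(\Delta)$, averaged over vertex tuples.

Under further probes $x$ is a $P$-martingale and $x'$ is a $P'$-martingale. Thus
$$\mathbb E[x'^{(j)}\mid\text{data}]-x'=\operatorname*{avg}_w\sum_a\big(K^{\otimes j}(p_w-p'_w)\big)(a)\,\big(x'^{w,a}-x'\big).$$
By (6) and (19), this is $\approx0$. Expanding the square in (17) gives, for fixed $j$,
$$\sum_\iota\mathbb E\|\delta^{\iota,(j)}-\delta^\iota\|^2\le\big((1-\eta)^{-j}-1\big)\Delta+o(\Delta)=o(\Delta).$$

In each telescoped term of Step 1 we may therefore replace $\delta^{\iota,(j-1)}_{w_j}$ by $\delta^\iota_{w_j}$. With $w_j$ held fixed, (6) shows that every other factor is on average within $o(1)$ of $K\bar x_{w_i}$. Inverting $K$ gives
$$p^\iota_w-p_w^\circ\approx\sum_j\bar x_{w_1}\otimes\cdots\otimes\delta^\iota_{w_j}\otimes\cdots\otimes\bar x_{w_k}. \tag{21}$$

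Insert (21) in (10), using (19) for domination. It follows that $Z^{\iota,w}_\tau-Z_\tau^{\circ,w}$ is $\approx$ the derivative of $Z^\iota_\tau$ at $(\bar x_w;t\pi)$ in the direction $(\delta^\iota_w;t\operatorname{avg}\delta^\iota)$.

Put $\bar Z=Z_\tau(\bar x_w;t\pi)$, and let $x_o^\circ$ be the normalization of $Z^{\circ,w}_\tau$. Using (11) with one leaf fixed,
$$x^\iota_o-x^\circ_o\approx\frac{|\bar Z|_1}{|Z^{\iota,w}_\tau|_1}\,B^\iota,\qquad B^\iota=\sum_iJ^\iota_i\,\delta^\iota_{w_i}+J^\iota_0\operatorname{avg}\delta^\iota. \tag{22}$$
The $J_i^\iota$ are the derivatives of the normalized recursion. They are continuous functions of $\bar x_w$.

Now add a single vertex, so that $L=1$, and let $v$ be an old vertex. Its new posterior is a ratio of two expressions of the form (10), with $v$ as an extra coordinate in the numerator. Apply (21) to both. The terms from the new vertex's neighbours cancel in the ratio, up to factors that are $o(1)$ with any one coordinate fixed. Hence the new posterior is $\approx\delta_v^\iota$ plus a coarse vector common to both models. Since $\Pi\delta_v=0$,
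$$\delta_v^{\iota,\mathrm{new}}\approx\delta_v^\iota. \tag{23}$$

**Step 4 (no collective error).** We claim that, for continuous $g$,
$$\mathbb E\big|\operatorname*{avg}_vg(\bar x_v)\,\delta_v^\iota\big|^2=o(\Delta). \tag{24}$$

Let $\tilde P=(s^2/\Delta)P$. Let $\hat\nu$ be the empirical law of $(\bar x_v,\delta^\iota_v/s)$. It lies in the weakly compact set of laws with $\int|\delta|^2\le1$. On this set, $\mathbf T$ (taken with kernel $\kappa^\iota$) and $\nu\mapsto\int g(x)\delta\,d\nu$ are continuous.

For a bounded Lipschitz $f$ put $\Gamma(\nu)=\nu(f)-\mathbf T\nu(f)$. Then
$$\tilde{\mathbb E}\,\Gamma(\hat\nu)^2=\Delta^{-1}\,\mathbb E\Big[s^2\,\Gamma(\hat\nu)\operatorname*{avg}_o\big(f(\bar x_o,\delta_o^\iota/s)-\mathbf T\hat\nu(f)\big)\Big].$$

Apply (9) with $L=1$. An error of mean square $o(\Delta)$ is $o(s)$ in $\tilde P$-probability. So by (23) we may replace $s$ and $\hat\nu$ by their values before $o$ is added.

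The ratio in (22) tends to $1$ in $\tilde P$-probability. The unprimed $B$ is fine, so $\delta^\iota_o=B^\iota+o(s)$. For $L=1$, $B^\iota$ is exactly recursion (2). The conditional mean of $f(\bar x_o,\delta^\iota_o/s)$ is therefore $\mathbf T\hat\nu(f)+o(1)$, and $\tilde{\mathbb E}\,\Gamma(\hat\nu)^2\to0$.

Every limit in distribution of $\hat\nu$ under $\tilde P$ is thus supported on fixed points of $\mathbf T$ with first marginal $\mu$. Proposition 4.4 gives (24).

**Step 5 (contraction).** Fix $L$. Since $x_o^\circ$ is coarse,
$$|\delta_o|^2+|\delta_o'|^2\le3\sum_\iota|x_o^\iota-x_o^\circ|^2.$$
Insert this in (9). By (20), marked shapes contribute $o(\Delta)$, and large shapes contribute an arbitrarily small multiple of $\Delta$.

Changing one leaf message changes $|Z_\tau|_1$ by a factor of at most $\max\kappa/\min\kappa$, whatever $L$ is. By (11), with any one leaf held fixed, both $|Z^{\iota,w}_\tau|_1$ are therefore comparable to $|\bar Z|_1$ outside a fraction $o(1)$ of the other leaves. So (22) gives
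$$\Delta\le C\sum_\iota\sum_{\tau\text{ unmarked}}\mathbb E\operatorname*{avg}_w\,c_\tau|\bar Z|_1\,|B^\iota|^2+o(\Delta),$$
with $C$ independent of $L$.

Expand $|B^\iota|^2$. The terms containing $\operatorname{avg}\delta^\iota$ are $o(\Delta)$ by (24). So are the terms containing two different leaves: approximate their continuous coefficients uniformly by sums of products, and apply (24) to each product.

For the remaining terms, the other leaves have limiting law $\mu$. By (13) and (14), their sum is at most $CA^\iota_{L-1}\Delta+o(\Delta)$. We conclude that
$$\Delta\le C\big(A_{L-1}+A'_{L-1}\big)\Delta+o(\Delta).$$
By Proposition 4.2 we can choose $L$ so that the coefficient is below $1/2$. Since $\Delta>0$ by Step 2, this is a contradiction. ∎
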